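# Exponentially Long Oscillations and Unpredictable Consensus for Coevolving Actions and Opinions on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coevolutionary model of actions and opinions, all social influence is positive, and homogeneous populations on undirected networks are known to converge. We show that heterogeneous populations on directed networks can behave very differently, even when the individual who revises at each step is drawn uniformly at random. Our populations have $n$ individuals and no prejudices. They are heterogeneous only in the weight that an individual's opinion gives to their own action, which takes two values: a fixed constant and a value at most $1/n$. We construct an open set of two-layer networks on which, with probability $0.99$, a fraction $0.99$ of the population swings between the two actions for $e^{\Omega(n)}$ steps. Two individuals must start in prescribed opposite states, while all the others start with random actions and arbitrary opinions. From prescribed initial states, populations of the same kind can emulate any Boolean dynamics given by a circuit, and it is PSPACE-hard to decide which consensus they reach. The mechanism is the simultaneous revision of action and opinion, which locks a wave of adoption to a wave of disapproval.

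**Index Terms**—dynamics on networks, opinion dynamics, decision making, random activation, oscillations, computational complexity

## I. Introduction

Mathematical models of social influence suggest that a society of imitators settles down. This is true of opinions in the Friedkin–Johnsen model [2], and of coordinating agents with arbitrary thresholds on undirected networks [3]. It also agrees with the theory of cooperative differential equations, which have no attracting cycles [4]. Persistent swings in collective behavior are therefore usually attributed to an additional ingredient, such as anti-coordinating individuals [5] or feedback from the environment [6].

Building on [7], Dehghani Aghbolagh et al. [1] joined opinion formation and decision making in one game, in which an individual revises a binary action and a continuous opinion at the same time. They proved convergence for homogeneous parameters and undirected layers with self-loops on the influence layer. Among the problems they left open are the behavior of heterogeneous populations and the description of the basins of attraction. Liang et al. [8] gave sufficient conditions for reaching consensus, again in the homogeneous undirected case. Raineri et al. [9] showed that the game is supermodular. They also allowed heterogeneous individuals and directed layers: if the population starts from a consensus and faces a committed minority, then the trajectory is monotone and its limit can be computed in $O(n^3)$ operations. These results invite the expectation that conformist populations settle quickly and predictably under any natural activation rule.

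The closest negative results depend on the activation sequence. Convergence of majority dynamics on directed networks is PSPACE-complete under synchronous updates [10]. For general reaction functions, so is convergence under all fair activation sequences [11]. In monotone Boolean networks, reaching a particular fixed point can require exponentially many asynchronous updates [12]. None of these results describes a typical trajectory when one individual at a time is chosen at random, which is the rule used to simulate polarization in [1].

In this paper, we show that the expectation above fails under this rule. We use directed layers and two values of the action weight $\lambda_i$, the smaller of which is $O(1/n)$. First, we construct networks on which almost the whole population oscillates for an exponentially long time (Theorem 1). The oscillation arises from random initial actions and arbitrary initial opinions, provided two designated individuals start in prescribed opposite states, and it survives small changes of all the weights. Second, from prescribed initial states, such populations can iterate any Boolean circuit exponentially many times (Theorem 2). Third, predicting the final consensus is PSPACE-hard, even when one consensus is promised to occur with probability $0.99$ (Theorem 3). Hence, unless $\mathrm P=\mathrm{PSPACE}$, the basins of attraction have no general description that can be checked in polynomial time. These are worst-case, asymptotic results for specially designed networks.

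The construction exploits the joint revision that characterizes the model of [1]. A single activation can raise an individual's action and lower their opinion. Two opposite signals can thus travel through the same individuals, and once they meet, random timing cannot separate them. That the dimension of the strategies matters for best-response paths in games with complementarities was observed in [13]. We also borrow coalescing random walks from the study of the voter model [14], the encoding of a bit and its negation on two wires [15], [10], [12], and the two-stage register of digital logic.

The remainder of this section fixes notation and probabilistic tools. Section II recalls the model, Section III constructs the network, and Section IV establishes the oscillation. Section V treats emulation, unpredictability and unpopular norms, and Section VI concludes. All proofs are in the Appendix.

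### A. Notation

Vectors and matrices are bold, and $\mathbf 1$ is the vector of ones. A matrix is *stochastic* if it is nonnegative and its rows sum to $1$. We write $\|\mathbf M\|=\max_i\sum_j|m_{ij}|$. A *word* is a finite sequence of individuals. A set of consecutive steps *contains* a word if the word is a subsequence of the list of individuals activated at those steps.

### B. Probabilistic Tools

We use three standard facts [16].

- If $X$ is binomial with mean $2K$, then $\mathbb P[X<K]\le e^{-K/4}$ and $\mathbb P[X\ge4K]\le e^{-K/4}$.
- If the $\xi_i$ are independent uniform signs and $a>0$, then $\mathbb P[\sum_i w_i\xi_i>a]\le\exp(-a^2/(2\sum_iw_i^2))$.
- A lazy simple symmetric random walk started at $g\in\{0,\dots,L\}$ reaches $L$ before $0$ with probability $g/L$.

## II. Coevolutionary Model

### A. Setting

Each individual $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$. The state of the system is $\mathbf z=(\mathbf x,\mathbf y)$. Actions are observed on an influence layer with stochastic weight matrix $\mathbf A$, and opinions are shared on a communication layer with stochastic weight matrix $\mathbf W$. Neither matrix needs to be symmetric.

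We consider the model of [1] with no payoff advantage and no prejudices, that is, $\alpha=\gamma_i=0$ in its notation. The remaining parameters are the weight of actions $\lambda_i$ and the weight of opinions $\beta_i$.

**Assumption 1.** There are $\beta\in(0,1)$ and $0<\lambda<\bar\lambda<1$ such that $\beta_i=\beta$ and $\lambda_i\in\{\lambda,\bar\lambda\}$ for all $i\in\mathcal V$.

### B. Dynamics

Step $t\ge1$ takes $\mathbf z(t-1)$ to $\mathbf z(t)$ by letting one individual play a best response. Up to a positive factor, the discriminant of [1] is

$$
\delta_i(\mathbf z)=(\mathbf{Ax})_i+\mu_i(\mathbf{Wy})_i,\qquad \mu_i=\frac{2\beta(1-\lambda_i)}{1-\beta}.
$$

By [1, Proposition 1], the active individual $i$ sets

$$
x_i(t)=\operatorname{sgn}\delta_i(\mathbf z(t-1)),\qquad
y_i(t)=(1-\lambda_i)\big(\mathbf{Wy}(t-1)\big)_i+\lambda_ix_i(t), \tag{1}
$$

keeping the current action in case of a tie. Both updates are nondecreasing in every action and every opinion.

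**Assumption 2.** The active individuals are drawn uniformly from $\mathcal V$, independently of each other and of the initial state.

## III. A Conformist Oscillator

### A. Overview

The core of the network is a directed ring of *carriers*, the only individuals with $\lambda_i=\lambda$. A carrier adopts action $+1$ from its predecessor and almost copies the predecessor's opinion. Two fronts travel around the ring, one of rising actions and one of falling opinions. The second would fade, so each carrier has a *relay* who restores it.

For the fronts to circulate repeatedly, the ring must be reset behind them. Positive influence suffices for this: the falling opinions pull down the actions far behind, and the rising actions pull up the opinions there. The reset works as long as the two fronts stay close to each other. Two *timers* prepare the ring from an arbitrary state, and two *anchors*, who take opposite actions, supply constant biases.

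### B. Parameters

Fix $\beta,\bar\lambda\in(0,1)$ and a tolerance $\nu\in(0,1)$. All constants below depend only on these three numbers, and we make no attempt to optimize them. Let

$$
\sigma=\frac{1-\beta}{400},\qquad J=2\Big\lceil\log_2\frac{2}{\sigma\bar\lambda}\Big\rceil,\qquad h=16(J+2).
$$

Then $\mu_i\sigma\le1/200$ for all $i$. For a large integer $K$, put

$$
\varepsilon=5/K,\qquad H=hK,\qquad L=\lceil10/\nu\rceil H,\qquad m=20L .
$$

We require

$$
\lambda\le\frac{\sigma\bar\lambda}{20K}=\frac{\sigma\bar\lambda\varepsilon}{100},\qquad n\le K^2. \tag{2}
$$

The population consists of carriers $c_k$ and relays $r_k$, indexed by the *sites* $k\in\mathbb Z/m\mathbb Z$, and of further individuals, called *gates*. The gates include the anchors $p,q$ and the members $\theta_1^\pm,\dots,\theta_H^\pm$ of the two timers.

### C. Communication Layer

The nominal matrix $\mathbf W^\circ$ has the following rows.

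- Carrier $c_k$ gives weight $1-\varepsilon$ to $c_{k-1}$, weight $\varepsilon\sigma$ to $r_k$, and weight $\varepsilon(1-\sigma)/2$ to each anchor.
- Relay $r_k$ gives weight $1$ to $c_{k-1}$.
- Each gate gives weight $1/2$ to each anchor.

### D. Influence Layer

To each individual $i$ we assign an affine form

$$
\varphi_i(\mathbf x)=b_i+\sum_jb_{ij}x_j,\qquad b_{ij}\ge0,
$$

and a scale $\rho_i>0$ with $\rho_i|\varphi_i|_1\le1/4$, where $|\varphi_i|_1=|b_i|+\sum_jb_{ij}$. Row $i$ of $\mathbf A^\circ$ gives weight $\rho_ib_{ij}$ to each $j$. The remaining weight $R_i=1-\rho_i\sum_jb_{ij}$ is split by adding $(R_i+\rho_ib_i)/2$ to $p$ and $(R_i-\rho_ib_i)/2$ to $q$. Thus $\mathbf A^\circ$ is stochastic, and

$$
(\mathbf A^\circ\mathbf x)_i=\rho_i\varphi_i(\mathbf x)\ \text{ if }(x_p,x_q)=(+1,-1),\qquad
x_p(\mathbf A^\circ\mathbf x)_i\ge\tfrac12\ \text{ if }x_p=x_q. \tag{3}
$$

A gate has $\rho_i=1/(4|\varphi_i|_1)$ and a form that takes only odd integer values. Examples are the copy $x_j$, the AND $x_j+x_k-1$, the OR $x_j+x_k+1$, and the majority $x_j+x_k+x_l$. Apart from the timers, all our gates are of these four kinds. The timers have

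$$
\varphi_{\theta_j^+}=\sum_{i<j}(x_{\theta_i^+}+1)-1,\qquad
\varphi_{\theta_j^-}=\sum_{i<j}(x_{\theta_i^-}-1)+1 .
$$

So $\theta_j^+$ computes the OR of its predecessors, and $\theta_j^-$ computes their AND. Timer $\pm$ is *on* when $x_{\theta_H^\pm}=\pm1$. The term $\psi^\pm=3(x_{\theta_H^\pm}\pm1)$ equals $\pm6$ when that timer is on, and $0$ otherwise.

Site $k$ is *marked* if $(-k\bmod m)<4L$. The *target actions* of $(c_k,r_k)$ are $(+1,-1)$ at marked sites and $(-1,+1)$ elsewhere. For a carrier or relay $i$, let $\psi_i$ be $\psi^+$ or $\psi^-$ according to the sign of its target action. We set

$$
\begin{aligned}
\varphi_{c_k}&=x_{c_{k-1}}+x_{c_k}+2x_{r_{k+4L}}-1+\psi_{c_k}, &\qquad \rho_{c_k}&=1/50,\\
\varphi_{r_k}&=x_{r_k}+2x_{c_{k+4L}}+\tfrac12+\psi_{r_k}, &\qquad \rho_{r_k}&=\mu_{r_k}\sigma\bar\lambda .
\end{aligned} \tag{4}
$$

Both forms have $|\varphi_i|_1\le11$, so the scales are admissible.

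### E. Admissible Weights and Initial States

Let $\eta=c_0/K$, where the constant $c_0>0$ is small enough that

$$
\frac{2\eta}{\sigma\bar\lambda^2}\le\min\Big\{\bar\lambda,\frac{\varepsilon}{1000}\Big\},\qquad
\eta+\frac{4\eta}{\bar\lambda(1-\beta)}<\frac14\min_i\rho_i. \tag{5}
$$

Such a constant exists because every gate has $\rho_i\ge1/(8H)$ and the other scales are constants.

**Assumption 3.** The population is as described above and (2) holds. The matrices $\mathbf A,\mathbf W$ are stochastic, with $\|\mathbf A-\mathbf A^\circ\|\le\eta$ and $\|\mathbf W-\mathbf W^\circ\|\le\eta$. The anchors start at $(x_p,y_p)=(+1,\bar\lambda)$ and $(x_q,y_q)=(-1,-\bar\lambda)$.

In particular, all weights can be taken positive. Both layers are then strongly connected, as required in [1], and have self-loops.

## IV. Oscillation Analysis

Assumptions 1–3 are in force in Lemmas 1–3 and Proposition 1. Their statements about the state refer to the period before either anchor changes action. We rescale the opinions on the ring by setting

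$$
v_k=\frac{y_{c_k}}{\sigma\bar\lambda},\qquad
\tilde v_k=\frac{y_{r_k}-\bar\lambda x_{r_k}}{\sigma\bar\lambda},\qquad
Z=\max_k\max\{|v_k|,|\tilde v_k|\}.
$$

The first lemma reduces (1) to simple rules.

**Lemma 1.** *An activated gate $i$ adopts the action $\operatorname{sgn}\varphi_i$ and an opinion of the same sign. Once $Z\le5/4$, this bound persists and the following hold.*

1. *An activated carrier $c_k$ adopts the action $\operatorname{sgn}\varphi_{c_k}$, and its rescaled opinion becomes*
$$
(1-\varepsilon)v_{k-1}+\varepsilon x_{r_k}+e,\qquad |e|\le\varepsilon/50. \tag{6}
$$
2. *An activated relay $r_k$ adopts the action $\operatorname{sgn}(\varphi_{r_k}+v_{k-1})$ whenever $|\varphi_{r_k}+v_{k-1}|\ge1/4$.*

Next, we isolate what is needed from the activation sequence. Let

$$
T=\lfloor e^{K/500}\rfloor,\qquad B=2Kn,\qquad t_1=JB,\qquad t_2=t_1+2B,\qquad t_3=hB .
$$

A *block* is any set of $B$ consecutive steps in $\{1,\dots,T\}$.

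We will enclose the two fronts between two integer-valued *tokens*. The *lead token* $\hat s(t)$ equals $K$ for $t\le t_2$, and afterwards increases by one whenever $c_{\hat s+1}$ is activated. The *rear token* $s(t)$ equals $0$ for $t\le t_3$, and afterwards increases by one whenever $c_{s+1}$ is activated. Their *gap* is $g=\hat s-s\ge0$. Once the gap is zero, it stays zero.

Let $\tau_0=t_3$ and, for $k\ge1$, let $\tau_k$ be the step at which $s$ becomes $k$. Set $\xi_k=-1$ if $r_k$ is activated strictly between $\tau_{k-1}$ and $\tau_k$, and $\xi_k=+1$ otherwise. For $k\le0$, set $\xi_k=-1$.

**Definition 1.** A realization is *regular* if the following hold.

- **(R1)** Every block contains all words of length at most $2$, all words $c_{k+1}\cdots c_{k+K}$, all words $\theta^\pm_{j+1}\cdots\theta^\pm_{j+K}$, and one further word of length at most $K$ that is fixed in advance.
- **(R2)** No block contains a word $c_{k+1}\cdots c_{k+4K}$.
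- **(R3)** For each sign, at least $H/4$ of $\theta^\pm_1,\dots,\theta^\pm_{H-1}$ start with action $\pm1$. List the first $H/4$ of them in order, and cut the list into $J+2$ words of length $4K$. No block contains any of these words.
- **(R4)** $\sum_{i=0}^{K-1}\varepsilon(1-\varepsilon)^i\xi_{k-i}\le1/5$ for all $k\le T$.
- **(R5)** $g(t)\le L$ for all $t$.

**Lemma 2.** *Suppose that the initial actions of the timers are independent and uniform, or that $x_{\theta_j^\pm}(0)=\pm1$ for all $j$. For large $K$, the realization is regular with probability at least $1-\nu$.*

The rest of the analysis is deterministic. We first show that the timers erase the initial state of the ring.

**Lemma 3.** *In a regular realization, $Z(t_1)\le5/4$. Both timers are on at all times in $[B,t_2]$ and off at all times $t\ge t_3$. Consequently, every carrier or relay activated at a step in $(t_1,t_2]$ adopts its target action, and all of them hold their target actions at all times in $[t_1+B,t_2]$.*

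The *phase* of site $k$ at time $t$ is $d=(s(t)-k)\bmod m$, its distance behind the rear token. The next result describes the traveling wave.

**Proposition 1.** *In a regular realization, at every time $t\in[t_2,T]$, each site $k$ with phase $d$ satisfies the following.*

| | Range of the phase | State |
|---|---|---|
| (W1) | $0\le d\le2L$ | $x_{c_k}=+1$ |
| (W2) | $6L\le d\le m-g-1$ | $x_{c_k}=-1$ |
| (W3) | $L\le d\le2L$ | $x_{r_k}=-1$ |
| (W4) | $5L\le d\le m-g-2$ | $x_{r_k}=+1$ |
| (W5) | $0\le d\le L$ | $v_k\le1/4$ |
| (W6) | $6L\le d\le m-g-1$ | $v_k\ge3/4$ |

Letting the rest of the population imitate one carrier gives our first main result.

**Theorem 1.** *Fix $\beta,\bar\lambda,\nu\in(0,1)$. There is $c>0$ such that, for all large $n$ and every $\lambda\in(0,1/n]$, there exist a population of $n$ individuals satisfying Assumption 1, stochastic matrices $\mathbf A^\circ,\mathbf W^\circ$, two individuals $p,q$, and a set $\mathcal F$ of at least $(1-\nu)n$ individuals with the following property.*

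*Let $\mathbf A,\mathbf W$ be any stochastic matrices within distance $c/n$ of $\mathbf A^\circ,\mathbf W^\circ$. Let $p$ and $q$ start at $(+1,\bar\lambda)$ and $(-1,-\bar\lambda)$. Let all other individuals start with independent uniform actions and arbitrary opinions. Under Assumption 2, with probability at least $1-\nu$, every interval of $n^2$ steps within $[n^2,e^{cn}]$ contains times $t^+$ and $t^-$ such that*

$$
x_i(t^\pm)=\operatorname{sgn}y_i(t^\pm)=\pm1\qquad\text{for all }i\in\mathcal F .
$$

Thus almost everyone reverses both their action and their preference exponentially many times. Taking $\lambda=1/n$ shows that the convergence time of heterogeneous populations on directed networks has no bound that is polynomial in $n$ and $1/\min_i\lambda_i$. The theorem bounds the duration of the oscillation from below. It does not assert that the oscillation lasts forever.

**Remark 1.** Simultaneous revision enters through the tokens. Neither front can overtake the lead token or fall behind the rear token, because the same activation of a carrier transmits both fronts. The gap is a random walk absorbed at zero, so it does not accumulate over time. The dominant remaining risk is that the relays are unusually slow at many nearby sites, and this has exponentially small probability per step.

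## V. Emergent Collective Phenomena

### A. Emulation of Arbitrary Dynamics

By Proposition 1, each site supplies a recurring signal $x_{c_k}$ and, over long intervals, its negation $x_{r_k}$. This is enough to drive a clocked computation, including one that describes anti-conformist individuals or synchronous updates.

**Theorem 2.** *Fix $\beta,\bar\lambda,\nu\in(0,1)$, let $K$ be large, and let $0<\lambda\le\sigma\bar\lambda/(20K)$. Let $F:\{-1,+1\}^b\to\{-1,+1\}^b$, with $b\le K/2$, be computed by a circuit of at most $K/2$ AND, OR and NOT gates of fan-in at most two, and let $\mathbf w\in\{-1,+1\}^b$.*

*There is a population of $O(K)$ individuals satisfying Assumption 1, with positive weight matrices and a prescribed initial state, such that the following holds under Assumption 2 with probability at least $1-\nu$. At an increasing sequence of times, the actions of $b$ designated individuals equal $\mathbf w,F(\mathbf w),\dots,F^N(\mathbf w)$, where $N\ge e^{K/1000}$.*

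### B. Unpredictability of the Consensus

If the result of the computation converts one of the anchors, then the whole population follows.

**Theorem 3.** *Fix rational $\beta,\bar\lambda\in(0,1)$. The following promise problem is PSPACE-hard. The input consists of a population satisfying Assumption 1, including the value of $\lambda$, positive stochastic matrices $\mathbf A,\mathbf W$, and an initial state, all rational. It is promised that, under Assumption 2, one of the two consensus states $(\mathbf 1,\mathbf 1)$ and $(-\mathbf 1,-\mathbf 1)$ is the limit of $\mathbf z(t)$ with probability at least $0.99$. The task is to decide which one.*

Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently checkable criterion can therefore extend the sufficient conditions of [1], [8] to a complete description of the basins for heterogeneous populations on directed networks. Likewise, the polynomial-time prediction in [9] cannot be extended to general initial states.

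### C. Unpopular Norms

The oscillation is sustained by individuals who act against their own preference, as in the studies of pluralistic ignorance [17] that motivated [1]. By (W2) and (W6), at every time in $[t_2,T]$ at least $13L$ of the $20L$ carriers take action $-1$ while preferring $+1$. Once the tokens have met, (W1) and (W5) show that each carrier adopts $+1$ at the very step at which its support for $+1$ drops. Its neighbors on the two layers then receive opposite signals.

An individual with $\lambda_i\ge1/2$ cannot behave in this way after their first activation, since (1) then gives $x_iy_i\ge0$.

## VI. Conclusions

We have shown that positive influence alone can produce exponentially long collective oscillations under uniformly random activation, and can make the final consensus computationally unpredictable. Two values of one parameter suffice.

The construction needs directed layers, and the exponent of its guaranteed lifetime is at most of order $1/\lambda$. Three questions follow. First, is the convergence time polynomial when all individual parameters are fixed independently of $n$? Second, can exponentially long oscillations occur under random activation on undirected layers, or in a homogeneous population? Third, do shorter-lived versions of the wave appear on empirical networks?

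## Appendix

### A. Proof of Lemma 1

We first check that

$$
|y_p-\bar\lambda|\le\eta/\bar\lambda,\qquad|y_q+\bar\lambda|\le\eta/\bar\lambda . \tag{7}
$$

This holds initially. It is preserved because an anchor who keeps its action has new deviation at most $(1-\bar\lambda)(\eta/\bar\lambda+\eta)\le\eta/\bar\lambda$.

Hence, up to an error of at most $2\eta/\bar\lambda$, the quantity $(\mathbf{Wy})_i$ equals

- $0$ for a gate,
- $\sigma\bar\lambda v_{k-1}$ for the relay $r_k$,
- $\sigma\bar\lambda[(1-\varepsilon)v_{k-1}+\varepsilon(x_{r_k}+\sigma\tilde v_k)]$ for the carrier $c_k$.

By (3), $(\mathbf{Ax})_i$ differs from $\rho_i\varphi_i$ by at most $\eta$. By (5), these two errors together change $\delta_i$ by less than $\rho_i/4$.

A gate has $|\varphi_i|\ge1$, so it adopts $\operatorname{sgn}\varphi_i$. Its new opinion is within $2\eta/\bar\lambda<\bar\lambda$ of $\bar\lambda x_i$, and so has the same sign. For a relay, $\delta_{r_k}$ differs from $\rho_{r_k}(\varphi_{r_k}+v_{k-1})$ by less than $\rho_{r_k}/4$. This proves item 2.

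Denote updated values by a prime. Whatever action is chosen, (1), (2) and (5) give

$$
\begin{aligned}
v_k'&=(1-\lambda)\big[(1-\varepsilon)v_{k-1}+\varepsilon(x_{r_k}+\sigma\tilde v_k)\big]+e_1, &\qquad |e_1|&\le0.011\,\varepsilon,\\
\tilde v_k'&=(1-\bar\lambda)v_{k-1}+e_2, &\qquad |e_2|&\le\bar\lambda .
\end{aligned} \tag{8}
$$

Suppose $Z\le z$ with $z\ge5/4$. Then

$$
|v_k'|\le(1-\varepsilon)|v_{k-1}|+\varepsilon(1.02+\sigma z),\qquad|\tilde v_k'|\le\max\{|v_{k-1}|,1\}. \tag{9}
$$

Both right-hand sides are at most $z$, so the bound $Z\le z$ persists.

For $z=5/4$, equation (8) gives (6), with $|e|\le\frac54\varepsilon\sigma+\frac54\lambda+0.011\varepsilon\le\varepsilon/50$. Finally, $\delta_{c_k}$ differs from $\varphi_{c_k}/50$ by at most $\frac54\cdot\frac1{200}+\frac1{200}<\frac1{50}$. Since $\varphi_{c_k}$ is an odd integer, item 1 follows. ∎

### B. Proof of Lemma 2

Match a fixed word greedily against the activations in a block. At each step, the next letter is matched with probability $1/n$, independently of the past. The number of matched letters is therefore a binomial variable of mean $2K$, truncated at the length of the word. So each requirement on one word and one block in (R1)–(R3) fails with probability at most $e^{-K/4}$. For (R3), we first condition on the initial actions.

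There are $O(n^2)$ words and at most $T$ blocks. Since $n\le K^2$, the total failure probability tends to zero. The requirement in (R3) on the initial actions also fails with vanishing probability, by the law of large numbers.

For $k\ge1$, the sign $\xi_k$ records which of $r_k$ and $c_k$ is activated first after the stopping time $\tau_{k-1}$. These signs are therefore independent and uniform. Since $\sum_i\varepsilon^2(1-\varepsilon)^{2i}\le\varepsilon$, each inequality in (R4) fails with probability at most $e^{-1/(50\varepsilon)}=e^{-K/250}$. Terms with nonpositive index only decrease the sum. Hence (R4) fails with probability at most $Te^{-K/250}\to0$.

Up to time $t_3$ the gap is nondecreasing, and (R2) gives $g(t_3)\le K+4Kh\le5H$. After $t_3$, while $0<g<m$, the carriers $c_{\hat s+1}$ and $c_{s+1}$ are distinct. The gap then increases by one and decreases by one with probability $1/n$ each, and it is absorbed at zero. Conditionally on any history up to $t_3$ with $g(t_3)\le5H$, it reaches $L$ with probability at most $5H/L\le\nu/2$. The total failure probability is thus at most $\nu/2+o(1)$. ∎

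### C. Proof of Lemma 3

*A sweep estimate.* Let $u_j$ denote $v_j$, $-v_j$ or $|v_j|$, with the same choice for all $j$. Suppose that $Z\le z$ throughout the period considered, and that $c_{k-K+1},\dots,c_k$ are activated at steps $\pi_{k-K+1}<\dots<\pi_k\le t$. Suppose also that every activation of $c_j$ at a step in $[\pi_j,t]$ gives $u_j'\le(1-\varepsilon)u_{j-1}+\varepsilon f_j$, for some numbers $f_j$. Then

$$
u_k(t)\le\frac z{100}+\sum_{i=0}^{K-1}\varepsilon(1-\varepsilon)^if_{k-i}. \tag{10}
$$

To see this, set $U_{k-K}=z$ and $U_j=(1-\varepsilon)U_{j-1}+\varepsilon f_j$. Induction on $j$ gives $u_j\le U_j$ at all times in $[\pi_j,t]$. The estimate follows because $(1-\varepsilon)^K\le e^{-5}<1/100$.

*Opinions.* Suppose $Z\le z$ at some time, with $z\ge5/4$. By (R1), (9) and (10), from one block later onwards all carriers satisfy

$$
|v_k|\le1.02+0.02z\le\max\{5/4,z/2\}.
$$

After a second block, the same bound holds for all $|\tilde v_k|$, by (9). Since $Z(0)\le2/(\sigma\bar\lambda)$, the definition of $J$ gives $Z(t_1)\le5/4$.

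*Timers.* By symmetry, it suffices to consider the positive timer. A member can switch to $-1$ only when all its predecessors play $-1$. The members listed in (R3) must therefore make their first switches in the listed order. By (R3), this takes more than $(J+2)B=t_2$ steps. So at every time up to $t_2$, some predecessor of $\theta^+_H$ plays $+1$. Since $\theta^+_H$ is activated in the first block, the timer is on during $[B,t_2]$.

By (R1), the first $h$ disjoint blocks together contain the word $\theta^+_1\cdots\theta^+_H$. By induction on $j$, the member $\theta^+_j$ plays $-1$ permanently from its place in this occurrence. So the timer is off from $t_3$ onwards.

*Reset.* Let $Z\le5/4$. Without their timer terms, $\varphi_{c_k}$ and $\varphi_{r_k}+v_{k-1}$ have absolute value at most $5$. A timer that is on contributes $\pm6$, and so imposes the target action by Lemma 1. Everyone is activated in the block $(t_1,t_1+B]$, which proves the last claim. ∎

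### D. Proof of Proposition 1

We repeatedly use the following observation.

**(O)** Suppose that step $t\le T$ raises the phase of a site to $a+L$, where $a\ge0$. Then there is a block inside $(t_1+B,t]$ such that the phase lies in $[a,a+L-1]$ from the start of that block until time $t-1$.

Indeed, if the phase has been in this range since time $0$, take the block $(t_1+B,t_2]$. Otherwise, the site entered phase $a$ at a step after $t_3$, and the rear token has since advanced $L\ge4K$ times. By (R2), this took more than $B$ steps.

We prove (W1)–(W6) by induction on $t\ge t_2$, together with the following claims about all steps in $(t_1,t]$. In them, $d$ and $g$ are evaluated just before the step.

- **(A1)** An activated carrier adopts $+1$ if $d\le2L$, or if $d=m-1$ and the step is later than $t_3$.
- **(A2)** An activated carrier adopts $-1$ if $5L\le d\le m-g-2$.
- **(A3)** An activated relay adopts $-1$ if $d\le2L$, or if $d=m-1$ and the step is later than $t_3$.
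- **(A4)** An activated relay adopts $+1$ if $4L\le d\le m-g-2$.

*Part 1: the base case.* Lemma 3 gives (A1)–(A4) for the steps up to $t_2$, and (W1)–(W4) at time $t_2$, when $g=K$. If site $k$ has phase in $[6L,m-K-1]$, then the sites $k-K+1,\dots,k$ are unmarked. Their relays play $+1$ throughout the block $(t_1+B,t_2]$. By (6) and (R1), we can apply (10) with $u=-v$ and $f_j=-0.98$. This gives

$$
v_k\ge0.98\cdot0.99-0.0125>3/4, \tag{11}
$$

which is (W6). Property (W5) is proved for all $t\ge t_2$ in Part 3.

*Part 2: (W1)–(W6) at time $t-1\ge t_2$ imply (A1)–(A4) at step $t$.* At steps later than $t_3$, the timer terms in (4) vanish. At the other steps, the phases have their initial values, so each timer term is zero or has the sign of the claimed action. We may therefore omit these terms. Note that site $k-1$ has phase $d+1$ and site $k+4L$ has phase $d-4L$, modulo $m$. We apply Lemma 1 in each case.

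Let $d\le2L$ or $d=m-1$. Site $k+4L$ has phase in $[m-4L-1,m-2L]$, which lies in $[6L,m-g-2]$ by (R5). Hence $x_{c_{k+4L}}=-1$ and $x_{r_{k+4L}}=+1$. By (W1), at least one of $c_{k-1},c_k$ plays $+1$. So $\varphi_{c_k}\ge1$, which proves (A1). Moreover,

$$
\varphi_{r_k}+v_{k-1}=x_{r_k}-\tfrac32+v_{k-1}.
$$

This is at most $-1/4$: use (W5) if $d<L$ or $d=m-1$, and use (W3) with $Z\le5/4$ if $L\le d\le2L$. This proves (A3).

If $5L\le d\le6L$, then $x_{r_{k+4L}}=-1$ by (W3). If $6L\le d\le m-g-2$, then $x_{c_{k-1}}=x_{c_k}=-1$ by (W2). In both cases $\varphi_{c_k}\le-1$, which proves (A2).

If $4L\le d\le6L$, then $x_{c_{k+4L}}=+1$ by (W1), so

$$
\varphi_{r_k}+v_{k-1}\ge-1+2+\tfrac12-\tfrac54=\tfrac14 .
$$

If $6L\le d\le m-g-2$, then (W4) and (W6) give

$$
\varphi_{r_k}+v_{k-1}\ge1-2+\tfrac12+\tfrac34=\tfrac14 .
$$

This proves (A4).

*Part 3: (W5) at time $t$.* Represent a site of phase at most $L$ by an integer $k\in[s(t)-L,s(t)]$, and consider $j\in[k-K+1,k]$. For $j\ge1$, take $\pi_j=\tau_j$. For the indices $j\le0$, use (R1) to choose increasing activation steps $\pi_j$ of $c_j$ in the block $(t_1+B,t_2]$.

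We claim that $x_{r_j}\le\xi_j$ at every activation of $c_j$ in $[\pi_j,t]$. Only the case $\xi_j=-1$ needs proof. In that case, $r_j$ plays $-1$ at step $\pi_j$: by (A3) with $d=m-1$ if $j\ge1$, and by Lemma 3 if $j\le0$, since the site is then marked. From step $\pi_j$ until time $t$, its phase is at most $L+K-1\le2L$. By (A3), it keeps the action $-1$, which proves the claim.

Now (6), (10) with $u=v$ and $f_j=\xi_j+1/50$, and (R4) give

$$
v_k(t)\le\frac1{80}+\frac15+\frac1{50}<\frac14 .
$$

*Part 4: the other properties at time $t>t_2$.* A step can affect these properties in two ways.

First, the activated individual may lie in one of the ranges. If it is a carrier at phase $m-g-1$, then the lead token advances, and the site leaves the ranges of (W2) and (W6). In all other cases, (A1)–(A4) preserve the required action. For a carrier with $6L\le d\le m-g-2$, properties (W4) and (W6) together with (6) give $v_k'\ge\frac34(1-\varepsilon)+0.98\varepsilon\ge\frac34$.

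Second, a site may enter a range. It cannot do so at the upper ends $m-g-1$ or $m-g-2$, because the lead token never retreats. Entries thus occur only at the lower ends, when the rear token advances.

For (W1), the entering carrier has just been activated at phase $m-1$, so (A1) applies. For (W2), (W3) and (W4), observation (O) and (R1) show that the individual was activated after $t_1$ during the preceding $L$ phases. Every such activation gave the required action, by (A2), (A3) and (A4), respectively.

For (W6), take the block given by (O) with $a=5L$. From its start until time $t-1$, the sites $k-K+1,\dots,k$ have phases in $[5L,7L]$. Their relays play $+1$, by Lemma 3 and (W4). Estimate (11) therefore applies again. This completes the induction. ∎

### E. Proof of Theorem 1

Take $K=\lfloor c_1n\rfloor$, where the constant $c_1\le\sigma\bar\lambda/20$ is small enough that $2m+2H+2\le\nu n$. Then (2) holds for large $n$. Set $\varphi_p=x_p$ and $\varphi_q=x_q$. By Lemma 1, the anchors never change action. Let $\mathcal F$ consist of the remaining $n-2m-2H-2$ individuals, each of them a gate with form $x_{c_0}$. Choose $c>0$ so that $c/n\le\eta$ and $e^{cn}\le T$.

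By Lemma 2, the realization is regular with probability at least $1-\nu$. Assume that it is. When the phase of site $0$ becomes $L$, observation (O), Lemma 3 and (W1) show that $c_0$ has played $+1$ continuously for at least a block. By (R1) and Lemma 1, every member of $\mathcal F$ then has action $+1$ and a positive opinion. When the phase becomes $7L$, the same argument with (W2) gives action $-1$ and a negative opinion.

After $t_3=2Hn\le n^2$, the rear token advances at least $K$ times in each block, by (R1). It therefore completes a lap within any $(m/K)B=2mn\le n^2$ consecutive steps, and both events occur in each lap. ∎

### F. Proof of Theorem 2

*Latches.* A *latch* driven by site $k$, with input individual $i$, consists of three gates:

$$
\ell^-=\mathrm{AND}(i,c_k),\qquad\ell^+=\mathrm{OR}(i,r_k),\qquad o=\mathrm{MAJ}(o,\ell^-,\ell^+).
$$

It is *closed* if $\ell^-$ plays $-1$ and $\ell^+$ plays $+1$. The output $o$ of a closed latch does not change. A *window* is a period in which the phase of site $k$ runs from $m-2L$ through $0$ to $7L$.

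Consider a regular realization. Suppose that the latch is closed at the start of a window, and that its input keeps one action $a$ throughout the window. We claim three things:

1. During the window, the output can change only towards $a$.
2. The output equals $a$ from phase $2L$ onwards.
3. The latch is closed from phase $7L$ until the start of the next window.

If $a=+1$, then $\ell^+$ stays at $+1$, so $o$ cannot switch to $-1$. During the phases $[L,2L-1]$, the carrier $c_k$ plays $+1$ by (W1). These phases contain the word $\ell^-o$, by (O) and (R1), so $o$ adopts $+1$. The case $a=-1$ is symmetric and uses (W3). During the phases $[6L,m-2L]$, properties (W2) and (W4) give $x_{c_k}=-1$ and $x_{r_k}=+1$. Every activation of $\ell^\pm$ then gives $\pm1$, whatever the input. By (O), both gates are activated before phase $7L$. This proves the claim.

*The circuit.* Represent each bit $a$ by the pair $(a,-a)$. Negation exchanges the two wires, and De Morgan's laws replace each other gate by one AND and one OR. This gives at most $K$ gates that map the representation of any argument to the representation of its image under $F$. Take a topological ordering of these gates as the additional word in (R1). If the inputs stay constant, then all these gates are correct after one block and remain so.

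Add two banks of $2b$ latches each. The first bank is driven by site $3L$. It reads the outputs of the second bank, and its own outputs feed the circuit. The second bank is driven by site $13L$ and reads the outputs of the circuit. Set $\varphi_p=x_p$ and $\varphi_q=x_q$. The population has $n=O(K)$ individuals, so (2) holds for large $K$. To obtain positive weights, take $\mathbf A=(1-\frac\eta2)\mathbf A^\circ+\frac{\eta}{2n}\mathbf 1\mathbf 1^\top$, and similarly for $\mathbf W$.

*The initial state.* The ring holds its target actions, and $x_{\theta^\pm_j}=\pm1$ for all $j$. All latches are closed, and the second bank holds $(\mathbf w,-\mathbf w)$. The anchors are as in Assumption 3, and all remaining actions are $+1$. Carriers have opinion $0$, and everyone else has $y_i=\bar\lambda x_i$.

Then $Z(0)=0$. By the proof of Lemma 3, the timers are on during all of $[0,t_2]$, so the ring keeps its target actions during that period. The sites $3L$ and $13L$ have initial phases $17L$ and $7L$. By (W2) and (W4), both banks therefore stay closed until their first windows.

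*Iteration.* In lap $j\ge0$, the windows of the two banks are $s-jm\in[L,10L]$ and $s-jm\in[11L,20L]$. Suppose that the second bank is closed and represents $F^j(\mathbf w)$ when $s=jm$. It keeps this value during the window of the first bank. The first bank therefore represents $F^j(\mathbf w)$ while $s-jm\in[5L,21L)$. By (R2), a block passes while $s-jm\in[5L,6L)$. So the circuit outputs represent $F^{j+1}(\mathbf w)$ while $s-jm\in[6L,21L)$, which covers the window of the second bank. That bank is thus closed and represents $F^{j+1}(\mathbf w)$ when $s=(j+1)m$.

Each lap takes at most $2mn$ steps. For large $K$, at least $\lfloor(T-t_3)/(2mn)\rfloor\ge e^{K/1000}$ laps are completed by time $T$. Lemma 2 gives the stated probability. ∎

### G. Proof of Theorem 3

*The reduction.* Take a deterministic polynomial-space Turing machine that halts on every input and decides a PSPACE-complete language. For a given input, encode its configurations by $b$ bits, with $b$ polynomial in the input length. A circuit for the one-step map $F$ can be built in polynomial time [18]. We let halting configurations be fixed points of $F$. We also include an *accept* bit and a *reject* bit, both initially $-1$, each of which becomes $+1$ exactly when the machine halts with that result. The machine halts within $2^b$ iterations.

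Apply the construction of Appendix F with $\nu=1/100$, with $\mathbf w$ the initial configuration, with $\lambda=\sigma\bar\lambda/(20K)$, and with rational $c_0$. Choose $K$ of polynomial size, large enough for Theorem 2 and such that $e^{K/1000}\ge2^b+2$.

We change only the forms of the anchors. Let $o_a$ be the output of the second bank that carries the accept bit, and let $o_r$ be the output that carries the negation of the reject bit. Set

$$
\varphi_p=x_p+x_{o_r}-1,\qquad\varphi_q=x_q+x_{o_a}+1 .
$$

The resulting instance is computable in polynomial time.

*An anchor switches.* Consider a regular realization, and suppose that the machine accepts. The rejecting case is symmetric. Until an anchor switches, Appendix F applies. A latch output changes only towards its next correct value, so $o_r$ stays at $+1$. By Lemma 1, $p$ therefore cannot be the first anchor to switch. Within $2^b$ laps, $o_a$ adopts $+1$ and keeps it. By (R1), $q$ then switches to $+1$ before time $T$.

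*Consensus follows.* The opinion update is nondecreasing in all its arguments. The lower bounds in the proof of Lemma 1 therefore persist as long as $x_p=+1$, whatever the other actions are:

$$
y_p\ge\bar\lambda-\eta/\bar\lambda,\qquad y_q\ge-\bar\lambda-\eta/\bar\lambda,\qquad v_k,\tilde v_k\ge-5/4 .
$$

It follows that $(\mathbf{Wy})_i\ge-\frac54\sigma\bar\lambda-2\eta/\bar\lambda$ for every $i$. While both anchors play $+1$, equations (3) and (5) give

$$
\delta_i\ge\frac12-\frac1{160}-\frac1{200}>0\qquad\text{for every }i\in\mathcal V .
$$

Hence every later activation, including those of the anchors, yields the action $+1$.

Almost surely, everyone is activated infinitely often, so $\mathbf x=\mathbf 1$ from some time onwards. After that, (1) shows that $\max_i(1-y_i)$ is multiplied by at most $1-\lambda$ over each period in which everyone is activated. Thus $\mathbf y\to\mathbf 1$.

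By Lemma 2, with probability at least $0.99$ the limit is $(\mathbf 1,\mathbf 1)$ if the machine accepts, and $(-\mathbf 1,-\mathbf 1)$ if it rejects. ∎

## References

[1] H. Dehghani Aghbolagh, M. Ye, L. Zino, Z. Chen, and M. Cao, "Coevolutionary dynamics of actions and opinions in social networks," arXiv:2206.07242, 2022.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[3] P. Ramazi, J. Riehl, and M. Cao, "Networks of conforming or nonconforming individuals tend to reach satisfactory decisions," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

[4] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, 1985.

[5] P. Ramazi and M. H. Roohi, "Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators," arXiv:2202.00223, 2022.

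[6] A. Couthures, T. Mongaillard, V. S. Varma, S. Lasaulce, and I.-C. Morarescu, "Analysis of a continuous opinion and discrete action dynamics model coupled with an external dynamics," arXiv:2403.09473, 2024.

[7] L. Zino, M. Ye, and M. Cao, "A two-layer model for coevolving opinion dynamics and collective decision-making in complex social systems," *Chaos*, vol. 30, 2020.

[8] H. Liang, M. Ye, L. Zino, and W. Xia, "Coevolution of actions and opinions in networks of coordinating and anti-coordinating agents," arXiv:2505.03078, 2025.

[9] R. Raineri, M. Ye, and L. Zino, "Controlling a social network of individuals with coevolving actions and opinions," arXiv:2504.06913, 2025.

[10] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," in *Proc. AAAI*, 2020; arXiv:1912.09864.

[11] A. D. Jaggard, N. Lutz, M. Schapira, and R. N. Wright, "Dynamics at the boundary of game theory and distributed computing," arXiv:1509.02955, 2015.

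[12] T. Melliti, D. Regnault, A. Richard, and S. Sené, "Asynchronous simulation of Boolean networks by monotone Boolean networks," arXiv:1606.05172, 2016.

[13] N. S. Kukushkin, S. Takahashi, and T. Yamamori, "Improvement dynamics in games with strategic complementarities," *Int. J. Game Theory*, vol. 33, 2005.

[14] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, vol. 3, 1975.

[15] L. M. Goldschlager, "The monotone and planar circuit value problems are log space complete for P," *SIGACT News*, vol. 9, 1977.

[16] M. Mitzenmacher and E. Upfal, *Probability and Computing*, 2nd ed. Cambridge University Press, 2017.

[17] D. A. Prentice and D. T. Miller, "Pluralistic ignorance and alcohol use on campus: Some consequences of misperceiving the social norm," *J. Pers. Soc. Psychol.*, vol. 64, 1993.

[18] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
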